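# The Price of Count-Based Exploration in Entropic Risk-Aware Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far ERM-MCTS, the tree search algorithm of Santos et al. (2026) for the *entropic risk measure* (ERM), can be improved by changing its exploration bonus. For each $\eta\in[1/2,1)$ and large risk parameter $\beta$, we find the smallest $M$ for which the root error can be bounded by $\beta^{-1}(M/n)^{1-\eta}$ at every iteration $n$, up to factors independent of $\beta$. We show that: (i) a *single* Markov decision process (MDP) forces this value on *every* count-based bonus, even one tuned to that MDP; and (ii) an explicit bonus attains it on all MDPs, with no dependence on action gaps. For undiscounted costs in $[-R,R]$, horizon $H\ge3$ and rate $n^{-1/2}$, the answer is $M=\exp(\beta RH(H+3)/2)$. The exponent stays quadratic in $H$ when the bonus is tuned to the budget. In contrast, tree search on accrued utilities achieves an exponent linear in $H$.

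## 1 Introduction

Monte Carlo tree search (MCTS) plans by running a bandit algorithm at each node of a search tree (Kocsis & Szepesvári, 2006). The returns seen at a node drift while its descendants learn. Shah et al. (2020) and Cömer et al. (2025) showed that polynomial exploration bonuses can absorb this drift.

Santos et al. (2026) extended that analysis to risk-averse planning. Their algorithm, ERM-MCTS, scores an action by the empirical ERM of its sampled costs, minus a bonus computed from visit counts. The root estimate converges at rate $n^{\eta-1}$ for any chosen $\eta\in[1/2,1)$. The constant in this rate depends on the action gaps and acquires a factor exponential in $\beta$ at every level of the tree.

One might expect a better analysis or a better bonus to stop this accumulation. The statistical cost of entropic risk is a single exponential in $\beta$ times the range of the total cost (Essakine & Vernade, 2026). Moreover, in episodic reinforcement learning, a factor exponential in $\beta H^2$ in the bounds of Fei et al. (2020) was later removed (Fei et al., 2021).

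In this work, we show that the accumulation is unavoidable for ERM-MCTS, and we compute its exact size. The cause is the translation invariance of the ERM. A node explores in the same way whether its subtree is cheap or expensive, but the root weights the two cases very differently. A node that explores too little can be trapped in a cheap subtree. A node that explores enough to escape also spends that effort in rare, expensive subtrees, where it biases the root.

Sec. 3 proves this dilemma, and a matching guarantee, for a single bandit. Sec. 4 applies these results recursively to trees. Sec. 5 evaluates the bounds in three standard settings. Appendix A discusses earlier work.

**Contributions.** Our main contribution is the exact trade-off between convergence rate and risk exponent over all count-based bonuses (Theo. 1 and 2). We also give a lower bound for a known budget (Theo. 3). Finally, Santos et al. ask how ERM-MCTS compares in theory with their accrued-cost baseline, Acc-MCTS. We prove an exponential worst-case separation in favor of the baseline with a suitable bonus (Theo. 4).

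## 2 Background

### 2.1 Risk-aware Markov decision processes

Consider a finite MDP with a fixed initial state, horizon $H$, discount factor $\gamma\in(0,1]$, stage costs $c_0,\dots,c_{H-1}$ and terminal cost $c_H$. Let $V^*$ be the smallest value of $\beta^{-1}\ln\mathbb E\exp(\beta\sum_h\gamma^hc_h)$ over policies, where $\beta>0$.

**Assumption 1.** Each non-terminal state has between $1$ and $K$ actions, each action has at most $B$ possible next states, and $\gamma^hc_h\in[0,r_h]$.

Shifting $c_h$ by a constant changes neither the choices of ERM-MCTS nor its error. Costs in $[-R,R]$, as in Santos et al., therefore correspond to $r_h=2R\gamma^h$. We write
$$\beta_h=\beta\gamma^h,\qquad \ell_h=e^{\beta r_h},\qquad L_h=\ell_h\ell_{h+1}\cdots\ell_H .$$

### 2.2 Tree search with count-based bonuses

The search tree has one decision node for each history of length $h<H$, and leaves at depth $H$. An action, or *arm*, at depth $h$ leads to a chance node of depth $h+1$, whose successors also have depth $h+1$.

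A visit to a node or arm of depth $h$ produces the *output* $\exp(\beta\sum_{j\ge h}\gamma^jc_j)\in[1,L_h]$. An arm thus multiplies the output of its chance node by a *factor* $u\in[1,\ell_h]$. Let $\Sigma_v(t)$ be the sum of the first $t$ outputs of $v$. Each subtree has its own independent randomness, so this sum is defined for all $t$.

The *value* $W_v$ of a leaf is its output. A chance node averages the values of its successors, an arm multiplies by $u$, and a decision node takes the minimum. This is the Bellman recursion of Hau et al. (2023) in exponential form, so $W_{\rm root}=e^{\beta V^*}$. By backward induction, given earlier visits, each output of $v$ has conditional mean at least $W_v$.

ERM-MCTS first tries every arm once. At a node with $N$ completed visits, of which $N_a$ used arm $a$, it then selects an arm minimizing
$$\frac1{\beta_h}\ln\frac{\Sigma_a(N_a)}{N_a}-b_h(N,N_a).\tag{1}$$
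Ties are broken by any rule local to the node. The root estimate is $\hat V_n=\beta^{-1}\ln(\Sigma_{\rm root}(n)/n)$.

We call a bonus *count-based* if each $b_h$ is a real function that is non-increasing in $N_a$. Its sign and its dependence on $N$ and $h$ are arbitrary. It may be chosen with full knowledge of $\beta$ and the MDP. This covers logarithmic bonuses and every parameter choice of Santos et al.

Throughout, $\eta\in[1/2,1)$ is fixed, $\nu=1/(1-\eta)\ge2$, and $\|X\|_\xi=(\mathbb E|X|^\xi)^{1/\xi}$.

## 3 Risk-aware multi-armed bandits

We measure overestimation in three ways. For the lower bounds, a node $v$ is

- *$(t,\varepsilon,p)$-biased* if $\mathbb P[\Sigma_v(t)\ge(1+\varepsilon)W_vt]\ge p$;
- *$(s,\Delta,p)$-slow* if $\mathbb P[\Sigma_v(i)\ge(1+\Delta)W_vi\text{ for all }s\le i\le2s]\ge p$.

For the upper bounds, the *excess* of a node or arm is
$$D_v(x)=\sup_{t\ge0}\{\Sigma_v(t)-(1+x)W_vt\}.$$

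### 3.1 Non-stationary bandits

Let $1\le h<H$, $L_{h+1}\ge4$ and $\Delta\in(0,1]$. Let $v$ be a chance node of depth $h+1$ with $W_v\le2$. We define two decision nodes of depth $h$.

- $\mathsf{Pair}(\Delta)$ has two constant arms. Arm 1 outputs $(1+\Delta/3)L_h/2$ and arm 2 outputs $L_h/2$.
- In $\mathsf{Decoy}(v,\Delta)$, arm 1 has factor $\ell_h$ and leads to $v$. Arm 2 has constant output $(1+\Delta/3)\ell_hW_v$.

All these constants lie in $[1,L_h]$, so paths of forced moves realize them. The next result shows that no bonus handles both nodes well (proof in Appendix C).

**Lemma 1.** *Let $s\ge1$ and $k\ge4$ be integers. Under any count-based bonus for which $v$ is $(s,\Delta,p)$-slow, at least one of the following holds:*

1. *$\mathsf{Pair}(\Delta)$ is $(ks,\ \Delta/(3k),\ 1)$-biased.*
2. *$\mathsf{Decoy}(v,\Delta)$ is $(ks,\ \Delta/12,\ p')$-biased, where $p'=p-\exp\left(-\frac{k^2s\Delta^2}{576L_{h+1}}\right)$.*

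For the converse, consider a decision node $z$ with value $W$, an optimal arm $*$, and outputs in $[1,L]$. Let $G>0$ and $m(N)=G^{1-\eta}N^\eta$. Suppose that untried arms come first, and that afterwards the selected arm $a$ satisfies, for every $w\ge W$,
$$\Sigma_*(N_*)\le w\big(N_*+m(N)/2\big)\ \Longrightarrow\ \Sigma_a(N_a)\le w\big(N_a+m(N)\big).\tag{2}$$

**Lemma 2.** *Under (2), for every $x\in(0,1]$ and on every sample path,*
$$D_z(x)\le C_{K,\eta}\Big(L+D_*(1)+WGx^{1-\nu}+(WG)^{1-1/\eta}\sum_y yD_*(y)^{1/\eta}\Big),$$
*where $y$ ranges over the powers of two in $(x/4,1]$.*

The proof is in Appendix C. The third term is the cost of exploring, and the fourth is the cost of being trapped. Their balance depends on $WG$, but a count-based bonus must use the same $G$ for all $W\in[1,L]$.

### 3.2 Non-deterministic transitions

Given decision nodes or leaves $z_1,\dots,z_J$ of depth $h$, let $v=\mathsf{Rare}(z_1,\dots,z_J)$ be the chance node that moves to $z_j$ with probability $1/(JW_{z_j})$. With the remaining probability it moves to a node with constant output $1$. Then $W_v\in[1,2]$.

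This operation preserves relative bias up to a factor of order $J$, while stretching time by the value of the biased node.

**Lemma 3.** *Suppose $z_j$ is $(t,\varepsilon,p)$-biased, and let $\tau=W_{z_j}t$. For integers $T\ge s\ge2J\tau$, with probability at least $p-e^{-t/4}-\exp\left(-\frac{\varepsilon^2\tau^2}{16L_hT}\right)$,*
$$\Sigma_v(i)\ge\Big(1+\frac{\varepsilon\tau}{4T}\Big)W_vi\qquad\text{for all }s\le i\le T.$$

**Lemma 4.** *Let $v$ be any chance node with successors $z_j$ and outputs in $[1,L]$. For $x\in(0,1]$ and $\xi\ge1$,*
$$\|D_v(x)\|_\xi\le C_\xi L/x+\sum_j\|D_{z_j}(x/3)\|_\xi .$$

Both lemmas are proved in Appendix D.

## 4 Entropic risk-aware Monte Carlo tree search

Define $M_H=L_H$ and $M_h=\ell_hL_{h+1}^{1-\eta}M_{h+1}$ for $1\le h<H$. Let
$$M=\max\{L_0,M_1\},\qquad\text{where}\quad M_1=\exp\Big(\beta\sum_{j=1}^H\big(\eta+(1-\eta)j\big)r_j\Big).$$

**Theorem 1 (lower bound).** *There are $c,C>0$, depending only on $\eta$, such that the following holds whenever $H\ge2$ and $\beta r_H\ge C$. There is an MDP satisfying Assumption 1 with $K=2$, $B=2^H$ and unique optimal actions, on which every count-based bonus has some $n\ge c^HM$ with*
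$$\mathbb P\Big[\hat V_n-V^*\ge\frac1\beta\Big(\frac{c^HM}{n}\Big)^{1-\eta}\Big]\ge c .$$

*Proof sketch* (full proof in Appendix E). We track $s\Delta^\nu$ for a slow chance node. At depth $H$, sampling noise makes it of order $L_H$. We then apply Lemma 1 with $k\approx L_{h+1}^{1-\eta}$, followed by Lemma 3. Up to constants, $\mathsf{Decoy}$ multiplies the tracked quantity by $\ell_hk$, and $\mathsf{Pair}$ multiplies it by $L_hk^{1-\nu}$. Both factors are of order $M_h/M_{h+1}$. The bonus only determines which case occurs at each level, so a mixture of the $2^{H-1}$ possible constructions defeats all bonuses. ∎

**Theorem 2 (upper bound).** *Let $G_0=M_1$ and $G_h=M_{h+1}L_{h+1}^{-\eta}$ for $1\le h<H$. Run ERM-MCTS with*
$$b_h(N,N_a)=\frac1{\beta_h}\ln\Big(1+\frac{G_h^{1-\eta}N^\eta}{N_a}\Big).\tag{3}$$
*For every MDP satisfying Assumption 1, every $\xi\ge1$ and every $n\ge1$,*
$$\|\hat V_n-V^*\|_\xi\le\frac{C}{\beta}\Big(\frac Mn\Big)^{1-\eta},$$
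*where $C$ depends only on $H,K,B,\eta,\xi$.*

*Proof sketch* (full proof in Appendix F). Bonus (3) satisfies (2). Lemmas 2 and 4 then carry the bound $\|D_v(x)\|_\xi\le CM_hx^{1-\nu}$ up the tree. ∎

For fixed $H$, the two theorems match up to a factor independent of $\beta$ and the cost ranges.

They also settle the dependence on $\beta$ in Theorem 5 of Santos et al., which has the form $\mathbb P[n(\hat V_n-V^*)\ge n^\eta z]\le\theta_0z^{-\xi_0}$. On our MDP, every count-based bonus requires
$$\theta_0\ge c\,\big((c^HM)^{1-\eta}/\beta\big)^{\xi_0}.$$
By Markov's inequality, bonus (3) attains this order for every $\xi_0$. It needs neither the gaps nor unique optimal actions. The bonus of Santos et al. is a multiple of a power of $N^\eta/N_a$, and (3) replaces that power by a logarithm.

Theo. 1 concerns guarantees that hold for all $n$. Knowing the budget in advance does not remove the quadratic exponent (proof in Appendix E.4).

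**Theorem 3 (known budget).** *There are absolute constants $c,C>0$ with the following property. Let $r_h=2R$ for all $h$, $H\ge45$, $\beta R\ge C$ and $n\ge Ce^{\beta RH(H+3)/2}$. There is an MDP satisfying Assumption 1 with $K=2$ and $B=2^H$ on which every count-based bonus has*
$$\mathbb P\Big[\hat V_n-V^*\ge\frac{c^He^{\beta RH(H-21)/12}}{\beta\sqrt n}\Big]\ge c .$$

Finally, we consider Acc-MCTS, which Santos et al. adapt from Hayes et al. (2023). It scores an arm by the sample mean of $\exp(\beta\sum_{j=0}^H\gamma^jc_j)$, including the accrued cost, minus a bonus. Its root estimate is again $\hat V_n$. The following is proved in Appendix F.

**Theorem 4 (accrued utilities).** *Under Assumption 1, Acc-MCTS with bonus $L_0\sqrt N/N_a$ satisfies, for all $n,\xi\ge1$,*
$$\|\hat V_n-V^*\|_\xi\le\frac C\beta\Big(\frac{L_0^2}{n}\Big)^{1/2},$$
*where $C$ depends only on $H,K,B,\xi$.*

## 5 Illustrative examples

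Write a guarantee at rate $n^{-1/2}$ as $C\beta^{-1}\sqrt{e^{\beta E}/n}$, with $C$ independent of $\beta$. The table gives the exponent $E$ as $\beta\to\infty$. In the second row, $H\to\infty$ is taken afterwards.

| Costs | Range of total cost | ERM-MCTS, best bonus (exact) | Acc-MCTS (upper bound) |
|---|---|---|---|
| In $[-R,R]$, $\gamma=1$, $H\ge3$ | $2R(H+1)$ | $RH(H+3)/2$ | $4R(H+1)$ |
| In $[-R,R]$, $0.6\le\gamma<1$ | $2R/(1-\gamma)$ | $R/(1-\gamma)^2-R$ | $4R/(1-\gamma)$ |
| Terminal only, in $[0,1]$ | $1$ | $(H+1)/2$ | $2$ |

Count-based exploration thus squares the effective horizon in the exponent of ERM-MCTS. Acc-MCTS is exponentially better once $H\ge7$ in the first row, and once $H\ge4$ in the last.

A slower rate reduces the loss. In the last row, the exact exponent at rate $n^{\eta-1}$ is $1+(1-\eta)(H-1)$. It stays bounded as $H$ grows only if the rate degrades to $n^{-O(1/H)}$.

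## 6 Conclusion

We found the best dependence on $\beta$ that any count-based bonus can give ERM-MCTS, at each rate covered by its existing analysis. Our lower bounds are worst-case statements for large $\beta r_H$, and we have not optimized the factors independent of $\beta$. They do not cover bonuses that use the observed costs. The exact exponent for a known budget remains open, as Theo. 2 and 3 determine it only up to a constant factor.

## A Extended related work

### A.1 Risk-neutral MCTS

Coquelin & Munos (2007) and Orseau & Munos (2024) prove lower bounds that are super-exponential in the depth for UCT, a polynomial variant, and AlphaZero. Those bounds grow faster in $H$ than ours, but each concerns one bonus formula. Ours holds for all count-based bonuses and is tight in $\beta$. The constant arm of $\mathsf{Decoy}$ follows their chain construction.

Our upper bounds use the level-by-level scheme of Shah et al. (2020) and Cömer et al. (2025), with a different induction hypothesis. The shape $\sqrt N/N_a$ in Theo. 4 is essentially that of Silver et al. (2017).

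### A.2 Model selection in bandits

Pacchiano et al. (2020) and Abbasi-Yadkori et al. (2020) show that a master algorithm pays for not knowing the regret of its best base learner. Lemma 1 uses the same idea: a slow learner resembles a suboptimal one. The new step is Lemma 3, which lets either failure serve as the hard instance for the next level.

### A.3 Risk-aware planning and learning

Santos et al. (2026) is the closest work, and it contains no lower bound. Trinh et al. (2026) prove an $O(n^{-1/2})$ upper bound for tree search with a nested conditional value-at-risk objective. Mortensen & Talebi (2025) and Essakine & Vernade (2026) give information-theoretic lower bounds for the ERM, with exponent linear in the horizon. We take the use of exponentially rare transitions from this literature.

## B Properties of the output streams

We use Ville's inequality: a non-negative supermartingale started at $1$ ever reaches level $\alpha$ with probability at most $1/\alpha$.

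**Lemma 5.** *Let $Y_1,Y_2,\ldots\in[0,L]$ be adapted to $(\mathcal F_i)$, with partial sums $\Sigma(t)$. Let $W,\lambda>0$.*

1. *If $\mathbb E[Y_i\mid\mathcal F_{i-1}]\ge W$, then $\mathbb P[\exists t\le T:\Sigma(t)\le Wt-\lambda]\le e^{-\lambda^2/(2LWT)}$.*
2. *If the $Y_i$ are i.i.d. with mean $W$ and $y\in(0,1]$, then $\mathbb P[\exists t:\Sigma(t)\ge(1+y)Wt+\lambda]\le e^{-\lambda y/L}$.*

*Proof.* In part 1, the event is empty if $\lambda>WT$. Otherwise let $\theta=\lambda/(LWT)\le1/L$. Since $e^{-\theta Y}\le1-(\theta-\theta^2L/2)Y$, the process $\exp(\theta(Wt-\Sigma(t))-\theta^2LWt/2)$ is a supermartingale. On the event, it reaches $e^{\lambda^2/(2LWT)}$.

In part 2, let $\theta=y/L$. Then $e^{\theta Y}\le1+\theta(1+y)Y$, so $\exp(\theta(\Sigma(t)-(1+y)Wt))$ is a supermartingale. Ville's inequality gives both claims. ∎

## C Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $t=ks$, $\delta=\Delta/3$ and $\psi(N,i)=\beta_h\big(b_h(N,i)-b_h(N,N-i)\big)$. The function $\psi$ is non-increasing in $i$. Once both arms are tried, rule (1) compares $\psi(N,N_1)$ with the log-ratio of the sample mean of arm 1 to that of arm 2. It selects arm 1 if $\psi$ is larger and arm 2 if $\psi$ is smaller. Define the deterministic set
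$$\mathcal T=\{N:\ s<N<t,\ \psi(N,s)>\ln(1+\delta)\}.$$

*Case $|\mathcal T|\ge s$.* In $\mathsf{Pair}(\Delta)$ the log-ratio is always $\ln(1+\delta)$. At each $N\in\mathcal T$, either $N_1>s$ already, or $\psi(N,N_1)\ge\psi(N,s)$ and arm 1 is selected. Hence arm 1 is used at least $s$ times in the first $t$ visits. With $W=L_h/2$, this gives $\Sigma(t)\ge Wt+\delta Ws$, which is claim 1.

*Case $|\mathcal T|<s$.* Consider $\mathsf{Decoy}(v,\Delta)$ on the event in the definition of slowness. Suppose arm 1 is selected after $N<t$ visits, with $s\le N_1<2s$. Arm 2 must have been tried, so $N>s$, and
$$\psi(N,s)\ge\psi(N,N_1)\ge\ln\frac{1+3\delta}{1+\delta}>\ln(1+\delta).$$
Thus $N\in\mathcal T$. Reaching $N_1=2s$ takes $s$ such selections. After $t$ visits we therefore have $N_1<2s$ and $N_2\ge t/2$. With $W=\ell_hW_v$,
$$\Sigma(t)-Wt=\delta WN_2+\ell_h\big(\Sigma_v(N_1)-W_vN_1\big).$$
The first term is at least $\delta Wt/2$. Apply Lemma 5.1 with $T=2s$ and $\lambda=\delta W_vt/4$. It shows that the second term is at least $-\delta Wt/4$, except with probability $\exp(-\delta^2t^2/(64L_{h+1}s))$. This is claim 2. ∎

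**Proof of Lemma 2.** Let $y_0$ be the power of two in $(x/4,x/2]$, and write $Q=(WG)^{1-1/\eta}\sum_yyD_*(y)^{1/\eta}$.

Fix $t$ and an arm $a$ used $s+1\ge2$ times in the first $t$ visits. Suppose its last use follows $N$ completed visits, so that $s\le N<t$. With the counts at that moment, set
$$w=\max\Big\{(1+y_0)W,\ \frac{\Sigma_*(N_*)}{N_*+m(N)/2}\Big\}.$$
By (2), $\Sigma_a(s+1)\le ws+wm(N)+L$. The definition of $w$ also gives, for $y\ge y_0$,
$$w>(1+y)W\ \Longrightarrow\ wm(N)\le2D_*(y).\tag{4}$$
Taking $y=1$ shows that $wm(N)\le2Wm(t)+2D_*(1)$ in all cases.

We next bound $ws$. If $w=(1+y_0)W$, then $ws\le(1+x/2)Ws$. Otherwise, let $y$ be the largest power of two in $[y_0,1]$ with $w>(1+y)W$. Then $w-W\le2yw$, and (4) gives $N\le(2D_*(y)/w)^{1/\eta}G^{1-1/\eta}$. Since $w\ge W$ and $1<1/\eta\le2$, it follows that $(w-W)s\le8Q$.

In both cases,
$$\Sigma_a(s+1)\le(1+x/2)W(s+1)+2Wm(t)+L+2D_*(1)+8Q .$$
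The same bound holds trivially for arms used at most once. Sum it over the arms. By the weighted AM–GM inequality, $m(t)\le\zeta t+G\zeta^{1-\nu}$ for every $\zeta>0$. Choosing $\zeta=x/(4K)$ gives
$$2KWm(t)\le xWt/2+C_{K,\eta}WGx^{1-\nu}.$$
Taking the supremum over $t$ completes the proof. ∎

## D Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The number of moves to $z_j$ in the first $s$ visits is binomial with mean at least $2t$. By Lemma 5.1 with $L=1$, it is at least $t$ except with probability $e^{-t/4}$.

Modify the stream of $v$ by replacing each of the first $t$ outputs of $z_j$ with $W_{z_j}$. Every modified output lies in $[1,L_h]$ and has conditional mean at least $W_v$. By Lemma 5.1, the modified sums exceed $W_vi-\varepsilon\tau/2$ for all $i\le T$, except with probability $\exp(-\varepsilon^2\tau^2/(16L_hT))$.

Suppose that both events hold, together with the bias event of $z_j$. For $s\le i\le T$, the true sum then exceeds the modified sum by at least $\varepsilon\tau$. Hence $\Sigma_v(i)\ge W_vi+\varepsilon\tau/2$, and $W_vi\le2T$ gives the claim. ∎

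**Proof of Lemma 4.** Let $Z_i$ be the value of the successor drawn at visit $i$. These variables are i.i.d. with mean $W_v$, and
$$\Sigma_v(t)\le(1+x/3)\sum_{i\le t}Z_i+\sum_jD_{z_j}(x/3).$$
Let $D'=\sup_t\{\sum_{i\le t}Z_i-(1+x/3)W_vt\}$. Lemma 5.2 gives $\|D'\|_\xi\le C_\xi L/x$. Since $(1+x/3)^2\le1+x$, we have $D_v(x)\le2D'+\sum_jD_{z_j}(x/3)$. ∎

## E Proofs of Theorems 1 and 3

### E.1 Base case: depth $H$

Let $v_H=\mathsf{Rare}(z)$, where $z$ is a leaf with output $L=L_H\ge4$.

**Lemma 6.** *There are absolute constants $k_0\ge1$ and $p_0>0$ such that $v_H$ is $(s,\sqrt{L/s},p_0)$-slow for every integer $s\ge k_0L$.*

*Proof.* The outputs are i.i.d. with mean $W\le2$ and variance $\sigma^2=(L-1)^3/L^2\ge L/4$. By the Berry–Esseen theorem, the distribution function of their standardized sum differs from the standard normal one, $\Phi$, by at most
$$\frac{\mathbb E|Y-W|^3}{\sigma^3\sqrt s}\le\frac{L}{\sigma\sqrt s}\le\frac2{\sqrt{k_0}}.$$
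For large $k_0$, therefore, $\Sigma(s)\ge Ws+8\sqrt{Ls}$ with probability at least $\Phi(-16)/2$.

The next $s$ outputs are independent of this event. By Lemma 5.1, their centered partial sums stay above $-4\sqrt{Ls}$ with probability at least $1-e^{-4}$. On both events, $\Sigma(i)-Wi\ge4\sqrt{Ls}\ge\sqrt{L/s}\,Wi$ for all $s\le i\le2s$. ∎

### E.2 Induction step: from depth $h+1$ to depth $h$

**Construction.** Fix an integer $s_H\ge k_0L_H$, and give $v_H$ the label $(s_H,\Delta_H)$, where $\Delta_H=\sqrt{L_H/s_H}$. From each chance node $v$ of depth $h+1\ge2$ with label $(s,\Delta)$, proceed as follows.

1. Set $k=\lceil L_{h+1}^{1-\eta}\rceil$ and $t=ks$.
2. Build $\mathsf{Pair}(\Delta)$ with $\varepsilon=\Delta/(3k)$, and $\mathsf{Decoy}(v,\Delta)$ with $\varepsilon=\Delta/12$.
3. For each of these two nodes $z$, set $\tau=W_zt$. Build $\mathsf{Rare}(z)$ with label $(s',\Delta')=(\lceil2\tau\rceil,\varepsilon/24)$.

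This produces $2^{H-h}$ decision nodes of depth $h$, each with a unique optimal arm. The construction does not depend on the bonus.

**Growth of the labels.** Let $\kappa\le288^{-\nu}$ be a positive constant with $s_H\Delta_H^\nu\ge\kappa L_H$. Both new decision nodes satisfy
$$\tau\varepsilon^\nu\ge12^{-\nu}\,\ell_hk\,s\Delta^\nu .$$
For $\mathsf{Decoy}$, this follows from $W_z\ge\ell_h$. For $\mathsf{Pair}$, it follows from $W_z=\ell_hL_{h+1}/2$ and $k^\nu\le2^\nu L_{h+1}$. Since $\ell_hk\ge M_h/M_{h+1}$, induction gives, at depth $h$,
$$\min\{\tau\varepsilon^\nu,\ s'(\Delta')^\nu\}\ge\kappa^{H-h+1}M_h.\tag{5}$$

**Probabilities.** Fix a count-based bonus. Let $\Lambda=L_H^{1-\eta}\ge4$ and $F_i=\kappa(\kappa\Lambda)^i$. We have $M_h/L_h\ge\Lambda^{H-h}$, $\nu\ge2$ and $\varepsilon,\Delta\le1$. By (5) at depths $h$ and $h+1$ (or the choice of $\kappa$ when $h+1=H$), each of
$$k^2s\Delta^2/L_{h+1},\qquad t,\qquad \tau\varepsilon^2/L_h$$
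is at least $F_{H-h}$.

Suppose $v$ is $(s,\Delta,p)$-slow. By Lemma 1, one of the two nodes $z$ built from $v$ is biased with parameters $(t,\varepsilon)$. Apply Lemma 3 with $J=1$ on the window $[s',2s']$, noting that $2s'\le6\tau$. It shows that $\mathsf{Rare}(z)$ is slow with parameters $(s',\Delta')$. The two steps together lose at most $3\exp(-F_{H-h}/576)$ in probability.

These losses sum to at most $p_0/2$ once $\Lambda$ exceeds a constant depending only on $\kappa$. So for every bonus there is a *chain* $z_{H-1},\dots,z_1$, each node built from the previous one, in which $z_h$ is $(t_h,\varepsilon_h,p_0/2)$-biased.

### E.3 The root: proof of Theorem 1

Suppose first that $M=M_1$. Take $s_H=\lceil k_0L_H\rceil$, which permits $\kappa=\min\{288^{-\nu},(2k_0)^{-\nu/2}\}$. Give the root a single zero-cost arm, leading to $\mathsf{Rare}$ applied to all $J=2^{H-1}$ constructed decision nodes of depth 1. The decision nodes and leaves of this tree are the states of the MDP.

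Given a bonus, let $(t,\varepsilon,\tau)$ be the parameters of $z_1$ in its chain. Apply Lemma 3 with $s=T=n=\lceil2J\tau\rceil\le3J\tau$. The loss in probability is at most
$$e^{-F_{H-1}/4}+e^{-F_{H-1}/(48J)}.$$
Since $F_{H-1}/J=\kappa(\kappa\Lambda/2)^{H-1}$, this is at most $p_0/4$ for large $\Lambda$. With probability at least $p_0/4$, therefore,
$$\beta(\hat V_n-V^*)\ge\ln\Big(1+\frac{\varepsilon}{12J}\Big)\ge\frac\varepsilon{24J}\ge\frac1{24J}\Big(\frac{\kappa^HM_1}n\Big)^{1/\nu}.$$
The last step uses (5) and $n\ge\tau$, which also give $n\ge\kappa^HM_1$. The claim follows with $c=\min\{24^{-\nu}\kappa,\ p_0/4\}$.

If $M=L_0$, give the root two constant arms with outputs $1$ and $L_0$. Both are tried. At $n=\lceil L_0\rceil\ge4$ we have $\Sigma(n)\ge n-1+L_0\ge3n/2$, so $\beta(\hat V_n-V^*)\ge\ln(3/2)$ surely. ∎

### E.4 A known budget: proof of Theorem 3

Take $\eta=1/2$. Then $L_1=e^{2\beta RH}$ and $M=M_1=L_1^{(H+3)/4}\ge L_1^{12}$. Run the construction with $s_H=\lceil nL_H/M\rceil$ and $\kappa=288^{-2}$.

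Prefix every constructed decision node with forced zero-cost moves so that it starts at depth 1. This leaves its stream unchanged. Let the root's single zero-cost arm lead to $\mathsf{Rare}$ applied to all these $J=2^H-2$ nodes.

Fix a bonus and its chain. Put $\tau_H=s_H$ and $g_h=M_h/M_{h+1}=\ell_h\sqrt{L_{h+1}}$. In the formula $\tau_h=W_{z_h}ks$ we have $W_{z_h}\in[\ell_h,L_h]$, $k/\sqrt{L_{h+1}}\in[1,2]$ and $s/\tau_{h+1}\in[1,3]$. Hence
$$g_h\le\tau_h/\tau_{h+1}\le6\min\{g_h^3,\ L_1^{3/2}\}.\tag{6}$$
The lower bound gives $\tau_1\ge n$. For large $\beta R$, the upper bound gives $\tau_{H-1}\le12nL_1^{5/2}/M\le n/(2J)$.

Let $h$ be the smallest depth with $\tau_h\le n/(2J)$. Then $2\le h\le H-1$, and (6) gives $\tau_h\ge n/(12JL_1^{3/2})$. By (5), (6) and $s_H\le2nL_H/M$,
$$\tau_h\varepsilon_h^2\ge\kappa^HL_H\prod_{j=h}^{H-1}g_j\ge(\kappa/2)^HL_H(\tau_h/s_H)^{1/3}\ge c_1^HM^{1/3}L_1^{-1/2}.$$
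It follows that
$$\varepsilon_h^2\tau_h^2/n\ge c_2^HM^{1/3}L_1^{-2}\ge c_2^HL_1^2,$$
where $c_1,c_2>0$ are absolute constants.

Apply Lemma 3 at depth 1 with $s=T=n$. The loss in probability is at most $e^{-t_h/4}+\exp(-c_2^HL_1/16)$, which is below $p_0/4$ for large $\beta R$. With probability at least $p_0/4$,
$$\beta(\hat V_n-V^*)\ge\frac{\varepsilon_h\tau_h}{8n}\ge\frac{c_2^{H/2}M^{1/6}}{8L_1\sqrt n}.$$
Finally, $M^{1/6}/L_1=e^{\beta RH(H-21)/12}$. ∎

## F Proofs of Theorems 2 and 4

Here $\lesssim$ hides constants depending only on $H,K,B,\eta,\xi$.

### F.1 Induction over the depth

With bonus (3), rule (1) minimizes $\Sigma_a(N_a)/(N_a+m(N))$ for $G=G_h$, so (2) holds. We claim that every node $v$ of depth $h\ge1$ satisfies
$$\|D_v(x)\|_\xi\lesssim M_hx^{1-\nu}\qquad\text{for all }x\in(0,1],\ \xi\ge1.\tag{7}$$
Leaves have zero excess. Lemma 4 passes (7) to a chance node from its successors, because $L_h\le M_h$ and $\nu\ge2$.

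Now let $z$ be a decision node of depth $h\ge0$ with value $W$. Suppose an optimal arm has factor $u$ and leads to $v$. Then $D_*=uD_v$ and $u\le\min\{\ell_h,W\}$. Using (7) with moment $\xi/\eta$, and $(\nu-1)/\eta=\nu$,
$$\Big\|\sum_yyD_*(y)^{1/\eta}\Big\|_\xi\lesssim(uM_{h+1})^{1/\eta}\sum_yy^{1-\nu}\lesssim(uM_{h+1})^{1/\eta}x^{1-\nu}.$$
Since $W^{1-1/\eta}u^{1/\eta}\le u$, Lemma 2 yields
$$\|D_z(x)\|_\xi\lesssim\Big(L_h+uM_{h+1}+WG_h+uM_{h+1}^{1/\eta}G_h^{1-1/\eta}\Big)x^{1-\nu}.\tag{8}$$
For $h\ge1$, the bounds $u\le\ell_h$ and $W\le L_h$ show that each of the four terms is at most $M_h$. This proves (7).

### F.2 The root: proof of Theorem 2

At the root, $G_0=M_1$ and $u\le W$. So (8) gives $\|D(x)/W\|_\xi\lesssim Mx^{1-\nu}$ for the root excess $D$. For every $x$,
$$\beta(\hat V_n-V^*)\le\ln\big(1+x+D(x)/(Wn)\big).$$
If $n\ge M$, take $x=(M/n)^{1/\nu}$ and use $\ln(1+y)\le y$. If $n<M$, take $x=1$ and use $\ln(2+y)\le1+\nu y^{1/\nu}$. In both cases, $\|\beta(\hat V_n-V^*)_+\|_\xi\lesssim(M/n)^{1/\nu}$.

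For underestimation, let $y>0$. The event $\beta(V^*-\hat V_n)\ge y$ means that $\Sigma(n)\le e^{-y}Wn$. As $\Sigma(n)\ge n$, this is possible only if $W\ge e^y$. By Lemma 5.1, its probability is at most
$$\exp\Big(-\frac{(1-e^{-y})^2e^yn}{2L_0}\Big)=\exp\Big(-\frac{2n\sinh^2(y/2)}{L_0}\Big)\le\exp\Big(-\frac{c_\eta ny^\nu}{L_0}\Big),$$
where the last step uses $\nu\ge2$. Hence, for any selection rule,
$$\|\beta(V^*-\hat V_n)_+\|_\xi\lesssim(L_0/n)^{1/\nu}.\tag{9}$$
Since $L_0\le M$, the theorem follows. ∎

### F.3 Accrued utilities: proof of Theorem 4

Take $\eta=1/2$. Move all costs to the leaves, and replace each leaf output $Y\in[1,L_0]$ by $1+Y/L_0\in[1,2]$. In this rescaled tree, Acc-MCTS minimizes $(\Sigma_a(N_a)-\sqrt N)/N_a$.

This rule satisfies (2) with $G=1$. For $w\ge2$ the conclusion of (2) is automatic. For $1\le w<2$, the premise implies that the optimal arm has score at most $w$. The selected arm then has $\Sigma_a(N_a)\le wN_a+\sqrt N\le w(N_a+\sqrt N)$.

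The induction of Appendix F.1, with $L=2$ and $u=G=1$, gives $\|D(x)\|_\xi\lesssim1/x$ at every node. Taking $x=n^{-1/2}$ at the root and undoing the rescaling, we obtain
$$\|(\Sigma(n)/n-W)_+\|_\xi\lesssim L_0/\sqrt n .$$
Since $W\ge1$, we have $\beta(\hat V_n-V^*)\le(\Sigma(n)/n-W)_+$. Combining this with (9) completes the proof. ∎
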